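# How Consistent Can a Condorcet Rule Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The degree of consistency of a voting rule, introduced by Xia and Conitzer (2009), counts the classes into which the profiles must be divided so that the rule is consistent on each class. A rule that always elects the Condorcet winner cannot have degree 1 on three or more alternatives. We show that on $m$ alternatives the least possible degree is exactly $\lceil 2^{m-1}/m\rceil$. We then show that the obstruction persists in the PAC model: on an explicit distribution, every rule of degree $t$ finds the Condorcet winner with probability only $O(\log(mt)/m)$, which is tight for $m\le t\le 2^{m-1}$. In contrast, quasi-polynomial degree suffices to elect every alternative that beats all others by a fixed supermajority, such as 51%.

## 1 Introduction

Suppose that we want to imitate a designer's voting rule, and all we know about it is that it elects the Condorcet winner whenever there is one. Haghtalab (n.d.) proposed to learn a designer's rule using *Generalized Scoring Rules* (GSRs) of a given degree of consistency $t$, and bounded the number of samples in terms of $t$. Before drawing any samples, we must choose $t$. So we ask: *how large must $t$ be for the class to contain a Condorcet rule?* and *how well can a smaller class approximate one?*

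These questions also matter outside of learning. Consistency says that if two electorates choose the same winner, then so does their union. Its incompatibility with the Condorcet criterion is the classical divide between the methods of Borda and Condorcet. In terms of degree, however, that incompatibility only says $t\ge2$. Particular Condorcet rules are known to have large degree, but this might be caused by the way they resolve majority cycles. We allow cycles to be resolved in any way at all.

**The Model:** Rules are anonymous, return one winner, and accept electorates of every size. They may use the full rankings, and we assume no neutrality, monotonicity or continuity.

We prove three main results.

- The least degree of consistency of a Condorcet rule is $\lceil 2^{m-1}/m\rceil$ for every $m\ge 2$. It is attained by a knockout tournament with an adaptive schedule, which also has the least possible order.
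- For $m\le t\le 2^{m-1}$, the best accuracy in predicting the Condorcet winner that rules of degree at most $t$ can guarantee on every distribution is $\Theta((\log t)/m)$. Even 1% accuracy requires exponential degree.
- To elect every alternative that wins all its comparisons by a normalized margin above $\gamma$, degree $m^{O(\log m/\gamma^2)}$ suffices. Quasi-polynomial degree is possible exactly when $1/\gamma$ is polylogarithmic in $m$.

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4, 5 and 6 prove the three results in turn.

## 2 Related Work

Xia and Conitzer (2008) introduced GSRs. They later showed that GSRs are exactly the anonymous rules of finite degree of consistency, and bounded the degrees of several particular rules (Xia and Conitzer, 2009). Haghtalab (n.d.) studied learnability in terms of the degree. That paper lists the upper bounds $3^{m(m-1)/2}$ for Copeland and voting trees and $(m-1)^{m-1}$ for Maximin, and shows that Copeland and voting trees have order at most $\binom m2+1$. Koutecký et al. (2026) showed that Copeland's winner regions need exponentially many convex pieces. To our knowledge, the minimum over all Condorcet rules has not been studied.

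The conflict between consistency and the Condorcet criterion is due to Young and Levenglick (1978). Brandt et al. (2024) determined how many voters it takes with three alternatives. Baharad and Nitzan (2003) showed that Borda elects any alternative that wins every comparison with more than a $1-1/m$ share of the votes.

Our proofs borrow several standard ideas. Counting convex pieces by volume is familiar from linear decision trees (Björner et al., 1992). The supermajority rule is analyzed by the multiplicative weights argument (Freund and Schapire, 1999). The supermajority lower bounds use elections constructed by Alon (2002) and Charikar et al. (2025).

## 3 Preliminaries

### Rules and Cells

Let $C=\{1,\dots,m\}$, where $m\ge2$. A *vote* is a linear order on $C$. A *profile* $P$ is a nonempty finite multiset of $|P|$ votes, and we write unions of profiles as sums. A *rule* $r$ maps profiles to alternatives.

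The rule is *$t$-consistent* if the profiles can be divided into at most $t$ classes such that, whenever $P,P'$ lie in one class and $r(P)=r(P')$, the profile $P+P'$ lies in that class and has the same winner. The least such $t$ is the *degree of consistency*.

**Definition 1.** *A* cell *of $r$ is a nonempty set of profiles that is closed under sums and on which $r$ is constant.*

Splitting classes by winner, or grouping cells with distinct winners, shows that $r$ is $t$-consistent exactly when the profiles can be partitioned into cells with at most $t$ cells per winner. Such a partition has at most $mt$ cells.

A *GSR of dimension $d$* assigns a vector $f(V)\in\mathbb R^d$ to each vote, and chooses the winner from the weak ordering of the coordinates of $\sum_{V\in P}f(V)$. The *order* of a rule is the least dimension of a GSR that implements it.

### Margins

Let $M_P(i,j)$ be the number of voters who prefer $i$ to $j$ minus the number who prefer $j$ to $i$. The matrix $M_P$ lies in the space $W_m$ of skew-symmetric $m\times m$ matrices. We identify $W_m$ with $\mathbb R^{\binom m2}$ through the entries above the diagonal. *Row $i$* of $X\in W_m$ means $(X_{ij})_{j\ne i}$.

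**Definition 2.** *For $0\le\gamma<1$, alternative $i$ is a* $\gamma$-Condorcet winner *if $M_P(i,j)>\gamma|P|$ for all $j\ne i$. A* $\gamma$-Condorcet rule *elects this alternative whenever it exists. Let $t^*(m,\gamma)$ be the least degree of consistency of such a rule. We omit $\gamma$ when it is $0$.*

Following McGarvey (1953), let $E_{ij}$ consist of two votes: $i\succ j$ followed by the other alternatives, and the other alternatives in reverse order followed by $i\succ j$. For an integer $n\geq1$ and an integer matrix $X\in W_m$ with entries in $[-n,n]$, put

$$P_n(X)=\sum_{i\ne j}(n+X_{ij})E_{ij}.\tag{1}$$

This profile has $2nm(m-1)$ voters and margin matrix $4X$.

## 4 Properties of Condorcet Rules

This section determines the least degree and the least order of a Condorcet rule. The table shows the results.

| $m$ | 3 | 4 | 5 | 6 | 7 | 8 | 10 | general |
|---|---|---|---|---|---|---|---|---|
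| least degree | 2 | 2 | 4 | 6 | 10 | 16 | 52 | $\lceil 2^{m-1}/m\rceil$ |
| least order | 4 | 7 | 11 | 16 | 22 | 29 | 46 | $\binom m2+1$ |

### A Lower Bound on the Degree

We first show that, within a cell, each loser is held back by one fixed lottery over its opponents.

**Lemma 1.** *Let $S$ be a cell of a $\gamma$-Condorcet rule, with winner $w$. Let $A\subseteq C$ with $|A|\ge2$, and let $S_A$ consist of the profiles in $S$ in which every voter ranks $A$ above $C\setminus A$. For every $i\in A\setminus\{w\}$ there is a probability vector $q_i$ on $A\setminus\{i\}$ such that*
$$\sum_j q_i(j)M_P(i,j)\le\gamma|P|\qquad\text{for all }P\in S_A.$$

*Proof.* Assume that $S_A$ is nonempty. The vector $x(P)=(M_P(i,j)-\gamma|P|)_{j\in A\setminus\{i\}}$ is additive in $P$. Suppose that some convex combination of the vectors $x(P)$, $P\in S_A$, has all coordinates positive. Then so does one with rational coefficients. Clearing denominators gives a profile in $S_A$ whose $\gamma$-Condorcet winner is $i\neq w$, which is impossible.

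Hence the convex hull of these vectors can be separated from the open positive orthant. There is $q\ne0$ with $\langle q,x(P)\rangle\le\langle q,y\rangle$ for all $P\in S_A$ and all positive $y$. This forces $q\ge0$ and $\langle q,x(P)\rangle\le0$. Normalize $q$ to have sum 1. □

**Lemma 2** (Slepian, 1962)**.** *Let $Z_1,\dots,Z_k$ be jointly Gaussian with mean zero, positive variances, and nonpositive pairwise covariances. Then $\Pr[Z_i\le0\text{ for all }i]\le2^{-k}$.*

**Theorem 1.** *Any family of cells of a Condorcet rule that covers all profiles has at least $2^{m-1}$ members.*

*Proof.* We may assume that the family is finite. For a cell $S$ with winner $w$, apply Lemma 1 with $A=C$ and define the closed cone
$$K_S=\Big\{X\in W_m:\ \sum_jq_i(j)X_{ij}\le0\ \text{ for all }i\ne w\Big\}.$$
It contains $M_P$ for every $P\in S$. By (1), the union of these cones contains every rational matrix. The union is closed, so it equals $W_m$.

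Let $X$ have independent standard Gaussian entries above the diagonal, and put $Z_i=\sum_jq_i(j)X_{ij}$. Two distinct rows $i,k$ share only the variable $X_{ik}=-X_{ki}$. Therefore
$$\operatorname{Cov}(Z_i,Z_k)=-q_i(k)q_k(i)\le0.$$
By Lemma 2, each $K_S$ has Gaussian measure at most $2^{-(m-1)}$. So at least $2^{m-1}$ cones are needed. □

The proof also applies to set-valued rules that always return some winner, and return the Condorcet winner alone when it exists. The winner regions of every such rule need at least $2^{m-1}$ convex cones in total.

### A Matching Rule

**Definition 3.** *An* adaptive knockout *on a single alternative elects it. On a larger set $A$, it compares two specified alternatives $a,b\in A$. If $M_P(a,b)>0$, it continues with an adaptive knockout on $A\setminus\{b\}$. Otherwise, it continues with one on $A\setminus\{a\}$.*

An adaptive knockout on $C$ is a Condorcet rule, and it is a voting tree with $2^{m-1}$ leaves. The profiles that reach a given leaf form a cell. Since the degree counts cells *per winner*, we need to spread the leaves evenly among the alternatives.

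Write $x(A)=\sum_{i\in A}x_i$. For a convex integer sequence $g(0)=0,g(1),\dots,g(n)$, let $B(g)$ be the set of $x\in\mathbb Z^n$ with $x(A)\ge g(|A|)$ for all $A$, and with equality for the full set. The next lemma is a special case of the decomposition property of integer base polytopes.

**Lemma 3.** *For two such sequences $g,h$, every $x\in B(g+h)$ equals $y+z$ for some $y\in B(g)$ and $z\in B(h)$.*

*Proof.* Let $\Delta g=(g(k)-g(k-1))_{k=1}^n$. Then $B(g)$ is the set of integer vectors majorized by $\Delta g$. By Muirhead's lemma (Marshall et al., 2011, Section 5.D), these are exactly the vectors obtained from a rearrangement of $\Delta g$ by *transfers*, each of which moves one unit from an entry to a strictly smaller entry.

Obtain $x$ in this way from a rearrangement of $\Delta g+\Delta h$, and start $y$ and $z$ at the corresponding rearrangements of $\Delta g$ and $\Delta h$. When a unit moves from $i$ to $j$, we have $y_i+z_i>y_j+z_j$. So $y_i>y_j$ or $z_i>z_j$, and we make the transfer in that summand. □

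Call $x\in\mathbb Z^m$ *admissible* if its entries sum to $2^{m-1}$ and any $k\ge1$ of them sum to at least $2^{k-1}$.

**Lemma 4.** *For every admissible $x$, there is an adaptive knockout in which each alternative $i$ wins at exactly $x_i$ leaves.*

*Proof.* We use induction on $m$. The cases $x=(1)$ and $x=(1,1)$ are immediate. For $m\ge3$, let $x_a\le x_b$ be the two smallest entries and let $R=C\setminus\{a,b\}$. For $c\in\{a,b\}$, set $g_c(0)=0$ and
$$g_c(k)=\max\{2^{k-1},\,2^k-x_c\}\qquad(1\le k\le m-2).$$
As $x_c\ge1$, this is the pointwise maximum of the convex sequences $(0,1,2,4,\dots)$ and $(2^k-x_c)_{k\ge0}$. Hence it is convex.

We claim that $x(A)\ge g_a(k)+g_b(k)$ for every $A\subseteq R$ of size $k\ge1$. If $x_b\le2^{k-1}$, the right side is $2^{k+1}-x_a-x_b$, and the claim is admissibility for $A\cup\{a,b\}$. Otherwise,
$$g_a(k)+g_b(k)\le(2^k-1)+2^{k-1}\le k(2^{k-1}+1)\le kx_b\le x(A).$$

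For $A=R$ we also have
$$x(R)=(2^{m-2}-x_a)+(2^{m-2}-x_b)\le g_a(m-2)+g_b(m-2).$$
So equality holds here, and $g_c(m-2)=2^{m-2}-x_c$ for both values of $c$.

By Lemma 3, $x|_R=y+z$ with $y\in B(g_a)$ and $z\in B(g_b)$. By the definition of $g_a$ and $g_b$, the vector $(x_a,y)$ is admissible on $C\setminus\{b\}$ and $(x_b,z)$ is admissible on $C\setminus\{a\}$. Compare $a$ with $b$, and continue with the two knockouts given by induction. □

**Theorem 2.** *For every $m\ge2$,*
$$t^*(m)=\left\lceil\frac{2^{m-1}}m\right\rceil.$$

*Proof.* Theorem 1 gives $m\,t^*(m)\ge2^{m-1}$. Conversely, $(1,1,2,4,\dots,2^{m-2})$ is admissible, and transfers preserve admissibility. So there is an admissible vector whose entries differ by at most one. Apply Lemma 4 to it. □

### Structure and Order of Optimal Rules

When the count in Theorem 1 is met, the rule is forced to ignore everything except who beats whom. This applies to every rule of degree $t^*(m)$ when $m$ is a power of two.

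**Theorem 3.** *Suppose that a Condorcet rule admits a partition into exactly $2^{m-1}$ cells. Then on profiles without pairwise ties, its winner depends only on the majority relation.*

*Proof.* The cones $K_S$ from Theorem 1 must each have measure exactly $2^{-(m-1)}$, with null intersections. So they are full-dimensional polyhedral cones that tile $W_m$.

Take a facet of $K_S$, defined by a form $\ell(X)=\sum_jq_i(j)X_{ij}$. The other cones cover this facet, so some $K_{S'}$ meets it in a set of codimension one in $W_m$. A hyperplane separating $K_S$ from $K_{S'}$ contains that set, and hence is $\{\ell=0\}$. Thus $-\ell$ defines a facet of $K_{S'}$, and is a positive multiple of a form $\sum_jq'_k(j)X_{kj}$. If $q_i(j)>0$, then $-\ell$ has a positive coefficient on $X_{ji}$, which forces $k=j$. So $q_i$ is supported on one alternative.

Every facet therefore lies in a coordinate hyperplane. It follows that each open orthant lies in one cone and meets no other. Since $M_P\in K_S$ for $P\in S$, profiles with the same strict majority relation lie in the same cell. □

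**Theorem 4.** *Every Condorcet GSR has order at least $\binom m2+1$, and adaptive knockouts attain this bound.*

*Proof.* View profiles as vectors in $\mathbb R^{m!}$, extending the rule to positive rational vectors by scaling. The winner depends only on the signs of the linear forms $f_a-f_b$, which span a space of dimension at most $d-1$.

Fix $i\ne j$. Using (1) and adding one copy of every vote, choose a positive profile in which $i$ and $j$ tie and both beat all others. Near this profile, $i$ wins on one side of the hyperplane $H=\{M(i,j)=0\}$ and $j$ wins on the other. If $H$ were not the kernel of some $f_a-f_b$, all signs would be constant around a generic nearby point of $H$, a contradiction. So the span contains all $\binom m2$ forms $M(i,j)$, which are independent by (1).

A knockout is computed from the $\binom m2$ margins and one coordinate equal to zero. □

## 5 Learning Condorcet Rules

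Theorem 2 leaves open whether a rule of small degree could be right on almost all profiles, which is all that PAC learning requires. This section rules that out.

### Background on Volume and Entropy

We use two known results. Below, $\mathrm{KL}$ denotes relative entropy with natural logarithms.

**Lemma 5** (Brunn–Minkowski; see Gardner, 2002)**.** *Let $K\subseteq\mathbb R^a\times\mathbb R^b$ be bounded and convex, and let $v(x)$ be the volume of $\{y:(x,y)\in K\}$. Then $v(\frac{x+x'}2)\ge\sqrt{v(x)v(x')}$ for all $x,x'$.*

The second result holds because each coordinate of $W_m$ occurs in exactly two rows.

**Lemma 6** (Shearer and Finner inequalities; Finner, 1992; Madiman and Tetali, 2010)**.** *Let $\mu$ be a distribution on $W_m$ with independent entries above the diagonal.*

*(a) For every distribution $\nu$, we have $\sum_i\mathrm{KL}(\nu_i\|\mu_i)\le2\,\mathrm{KL}(\nu\|\mu)$, where $\nu_i,\mu_i$ are the marginals of row $i$.*

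*(b) If each event $A_i$ depends only on row $i$, then $\mu(\bigcap_iA_i)\le\prod_i\mu(A_i)^{1/2}$.*

### The Best Achievable Accuracy

Let $m\ge3$ and let $n\geq 2$ be even. We define a distribution $D_n$ on profiles. Choose $i\in C$ uniformly and set row $i$ of $X$ to $\mathbf 1=(1,\dots,1)$. Choose the remaining entries above the diagonal independently and uniformly from the $n$ odd integers in $[-n,n]$. Output $P_n(X)$, whose Condorcet winner is $i$.

Let $\mu$ be the uniform distribution on $Q=[-n,n]^{\binom m2}$. For a convex set $K\subseteq Q$, let $\mu^{(i)}(K)$ be the probability that $X\in K$ when row $i$ is $\mathbf 1$ and the other entries are independent and uniform on $[-n,n]$. The next lemma says that a large convex set retains most of its measure for most choices of $i$.

**Lemma 7.** *If $K\subseteq Q$ is convex and $\mu(K)>0$, then for every $w\in C$,*
$$\sum_{i\ne w}\frac{\mu^{(i)}(K)}{\mu(K)}\ \ge\ m-1-8\ln\frac1{\mu(K)}-\frac{2m^2}n.$$

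*Proof.* Let $\lambda$ be Lebesgue measure on $\mathbb R^{m-1}$, scaled so that $J=[-n,n]^{m-1}$ has measure 1. For $x\in J$, let $f_i(x)$ be the normalized volume of the section of $K$ on which row $i$ equals $x$, divided by $\mu(K)$. Set $f_i=0$ outside $J$. Then $f_i$ is the $\lambda$-density of row $i$ of a uniform point of $K$, and $f_i(\mathbf 1)=\mu^{(i)}(K)/\mu(K)$.

Work in $L^2(\lambda)$. Put $g=\sqrt{f_i}$, let $u$ be the indicator of $J$, and let $R$ be the isometry $(Rh)(x)=h(2\cdot\mathbf 1-x)$. Lemma 5 gives $f_i(\mathbf 1)\ge g(x)\,(Rg)(x)$. Integrating over $J$ and using $\|g-Rg\|\le2\|g-u\|+\|u-Ru\|$, we get
$$f_i(\mathbf 1)\ge\langle g,Rg\rangle=1-\tfrac12\|g-Rg\|^2\ge1-4\|g-u\|^2-\|u-Ru\|^2.$$

The last term satisfies $\|u-Ru\|^2=2\big(1-(1-1/n)^{m-1}\big)\le2m/n$. By Jensen's inequality,
$$\|g-u\|^2=2-2\int\sqrt{f_i}\,d\lambda\le-2\ln\int\sqrt{f_i}\,d\lambda\le\int f_i\ln f_i\,d\lambda.$$
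Lemma 6(a), applied to the uniform distribution on $K$, gives $\sum_i\int f_i\ln f_i\,d\lambda\le2\ln(1/\mu(K))$. Summing over $i\ne w$ completes the proof. □

**Theorem 5.** *For every $t$-consistent rule $r$,*
$$\Pr_{P\sim D_n}[\,r(P)\text{ is the Condorcet winner}\,]\le\frac{1+8\ln(mt)}m+\frac{m^3t}n.$$

*Proof.* Fix a partition into at most $mt$ cells. Assign each rational $X\in Q$ to the cell containing $kP_n(X)$, where $k$ clears denominators. The choice of $k$ is irrelevant, because $kk'P_n(X)$ lies in the cells of both $kP_n(X)$ and $k'P_n(X)$. Let $L_S$ be the convex hull of the points assigned to $S$.

Every rational point of $L_S$ is a rational convex combination of such points. Since $P_n$ is affine and $S$ is closed under sums, that point is itself assigned to $S$. So the convex sets $L_S$ have disjoint interiors, and their closures cover $Q$. The numbers $p_S=\mu(L_S)$ therefore sum to 1. In particular, $\sum_Sp_S\ln(1/p_S)\le\ln(mt)$.

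Next we pass from continuous entries to odd integers. With all other entries fixed, the values of one entry for which $X\in L_S$ form an interval. The probabilities of an interval under the two distributions differ by at most $1/n$. Replacing the entries one at a time shows that, given the choice of $i$ in $D_n$,
$$\Pr[X\in L_S]\ge\mu^{(i)}(L_S)-\frac{m^2}{2n}.$$

The rule errs whenever $X\in L_S$ and $i$ is not the winner of $S$. These events are disjoint for different cells. Summing over the cells with $p_S>0$ and applying Lemma 7, the probability of error is at least
$$\frac1m\sum_Sp_S\Big(m-1-8\ln\frac1{p_S}-\frac{2m^2}n\Big)-\frac{m^3t}{2n}
\ \ge\ 1-\frac{1+8\ln(mt)}m-\frac{2m}n-\frac{m^3t}{2n}.$$
Finally, $2m\le m^3t/2$. □

**Corollary 1.** *Let $m\ge3$ and $m\le t\le2^{m-1}$. In the worst case over distributions on profiles with a Condorcet winner, the best $t$-consistent rule elects that winner with probability $\Theta((\log t)/m)$.*

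*Proof.* For the upper bound, take $n=2m^4t$ in Theorem 5. For the lower bound, run a knockout among the $k=1+\lfloor\log_2t\rfloor$ alternatives most likely to be the Condorcet winner. It has $2^{k-1}\le t$ cells and succeeds with probability at least $k/m$. □

Thus, if the designer uses any Condorcet rule, a learner whose hypotheses have degree $2^{o(m)}$ can be forced to have error $1-o(1)$, however many samples it sees. When $t$ is polynomial in $m$, the hard profiles have only polynomially many voters.

## 6 Supermajority Winners

The Condorcet winners in $D_n$ win narrowly. We now show that narrow victories are necessary for an exponential lower bound.

### A Rule of Quasi-Polynomial Degree

The rule holds a short sequence of elections, each decided by adding up scores. Between elections, each ballot's scores are revised using only that ballot and the previous results.

**Theorem 6.** *For $0<\gamma<1$ and $T=\lceil2\ln m/\gamma^2\rceil$, we have $t^*(m,\gamma)\le(2m)^T$.*

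*Proof.* For a vote $V$, let $s_V(a,b)$ be $1$ if $a\succ_Vb$, $-1$ if $b\succ_Va$, and $0$ if $a=b$. Each vote keeps a weight for every alternative, initially 1. Let $p_V$ denote these weights normalized to sum to 1. Repeat the following steps $T$ times.

1. Vote $V$ gives alternative $a$ the score $\varphi_V(a)=\sum_bp_V(b)s_V(a,b)$.
2. The alternative $c$ of highest total score is *nominated*, with ties broken by index. Repeated nominations are allowed.
3. Vote $V$ multiplies the weight of each $a$ by $e^{\gamma g_V(a)}$, where
$$g_V(a)=s_V(a,c)+\varphi_V(c)-\varphi_V(a).$$

At the end, run a fixed knockout among the distinct nominees.

Given the earlier nominees, $\varphi_V$ depends only on $V$. So the profiles with a given sequence of nominees and a given knockout leaf are described by homogeneous linear inequalities, and are closed under sums. This gives a partition into at most $m^T2^{T-1}$ cells. It remains to show that a $\gamma$-Condorcet winner $w$ is nominated.

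First, $|g_V(a)|\le1$. Indeed, if $a\succ_Vc$, then $0\le\varphi_V(a)-\varphi_V(c)\le2$. The case $c\succ_Va$ is symmetric, and $g_V(c)=0$. Second, skew-symmetry of $s_V$ gives
$$\sum_ap_V(a)g_V(a)=-\varphi_V(c)+\varphi_V(c)-0=0.$$
By convexity of the exponential, each round multiplies the total weight of $V$ by at most $\cosh\gamma\le e^{\gamma^2/2}$. Comparing the final weight of $w$ with the total weight yields, for every vote $V$,
$$\sum_{\text{rounds}}g_V(w)\le\frac{\ln m}\gamma+\frac{T\gamma}2\le T\gamma.\tag{2}$$

In a round with $c\ne w$, the choice of $c$ gives
$$\sum_{V\in P}g_V(w)=M_P(w,c)+\sum_{V\in P}\big(\varphi_V(c)-\varphi_V(w)\big)>\gamma|P|.$$
If this held in all $T$ rounds, it would contradict (2) summed over the voters. □

### Lower Bounds in Terms of the Margin

Alon (2002) proved that there is an absolute constant $\alpha>0$ with the following property. For every tournament on $k$ alternatives, some profile $P$ satisfies $M_P(i,j)\ge\alpha|P|/\sqrt k$ on all its arcs $(i,j)$.

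**Theorem 7.** *There is an absolute constant $c>0$ such that $t^*(m,\gamma)\ge2^{c\min\{m,1/\gamma\}}/m$ for all $m\ge2$ and $0<\gamma<1$.*

*Proof.* Let $k=\min\{m,\lfloor\alpha/(4\gamma)\rfloor\}$. If $k<2$, then $1/\gamma<8/\alpha$ and the bound is trivial for small $c$. So assume $k\ge2$.

Let $\Pi\subseteq W_k$ be the convex hull of the margin matrices of single votes. Applying Alon's theorem to the signs of any $Y\in W_k$ gives $\max_{X\in\Pi}\langle Y,X\rangle\ge\alpha\|Y\|_1/\sqrt k$. By separation, $\Pi$ contains every matrix whose entries have absolute value at most $\alpha/\sqrt k$.

Fix a rational $\delta\in[\alpha/(2\sqrt k),\alpha/\sqrt k]$. For each $\varepsilon\in W_k$ with off-diagonal entries $\pm1$, the rational point $\delta\varepsilon\in\Pi$ equals $M_P/|P|$ for some profile on $A=\{1,\dots,k\}$. Append the other alternatives at the bottom of every vote, and call the result $P_\varepsilon$.

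Choose $\varepsilon$ uniformly, and fix a cell $S$ with winner $w$. By Lemma 1, $P_\varepsilon\in S$ implies
$$Z_i:=\sum_jq_i(j)\varepsilon_{ij}\le\frac\gamma\delta\le\frac1{2\sqrt k}\qquad\text{for all }i\in A\setminus\{w\}.$$
Each $Z_i$ is symmetric, has variance $\sigma_i^2\ge1/k$, and satisfies $\mathbb EZ_i^4\le3\sigma_i^4$. The Paley–Zygmund inequality gives
$$\Pr[Z_i>\sigma_i/2]\ge\tfrac12\cdot\big(\tfrac34\big)^2\cdot\tfrac13=\tfrac3{32}.$$
By Lemma 6(b), $\Pr[P_\varepsilon\in S]\le(29/32)^{(k-1)/2}$. Hence $m\,t^*(m,\gamma)\ge(32/29)^{(k-1)/2}$, as required. □

Theorems 6 and 7 together give the following characterization.

**Corollary 2.** *Let $\gamma=\gamma(m)\in(0,1)$. Then $t^*(m,\gamma)\le2^{(\log m)^{O(1)}}$ if and only if $1/\gamma\le(\log m)^{O(1)}$.*

Theorem 7 says nothing when $\gamma$ is fixed and $m$ grows, so we treat that case separately. Call a set $H$ *$\gamma$-dominating* in $P$ if every $a\notin H$ has some $b\in H$ with $M_P(a,b)\le2\gamma|P|$. Charikar et al. (2025), who call such sets $(\frac12-\gamma)$-dominating, showed that for small $\gamma$ there are profiles in which all of them have size $\Omega(1/\gamma)$.

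**Theorem 8.** *There is an absolute constant $c>0$ such that, for each sufficiently small fixed $\gamma>0$ and all large $m$, we have $t^*(m,\gamma)\ge m^{c/\gamma}$.*

*Proof.* Assume $\gamma<1/2$. Fix a profile $P$ on $k$ alternatives whose $\gamma$-dominating sets have size at least $h=\Omega(1/\gamma)$. For an injection $\pi:\{1,\dots,k\}\to C$, obtain $P_\pi$ by renaming the alternatives and appending the rest at the bottom. Fix a cell $S$ with winner $w$, and take the vectors $q_i$ from Lemma 1 with $A=C$.

Suppose that $P_\pi\in S$ and $\pi(a)\ne w$. Let $x$ be the mass that $q_{\pi(a)}$ gives to the alternatives $\pi(b)$ with $M_P(a,b)\le2\gamma|P|$. Then $\gamma\ge2\gamma(1-x)-x$, so $x\ge\gamma/2$. Hence there is $\beta(a)\ne a$ with
$$M_P(a,\beta(a))\le2\gamma|P|\qquad\text{and}\qquad q_{\pi(a)}(\pi(\beta(a)))\ge\frac\gamma{2k}.$$
The map $\beta$ is undefined at no more than one point. Its image together with that point is $\gamma$-dominating, so the image has size at least $h-1$.

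We now count the injections with $P_\pi\in S$. There are at most $(k+1)^k$ choices of $\beta$. Let $F$ consist of the points outside the image of $\beta$, together with one point from each cycle. Cycles are disjoint, lie in the image, and have length at least two. So $|F|\le k-(h-1)/2$. Every point is reached from $F$ by iterating $\beta$, and each value $\pi(a)$ leaves at most $2k/\gamma$ choices for $\pi(\beta(a))$.

Thus $S$ contains $P_\pi$ for $O_\gamma(m^{k-(h-1)/2})$ of the $\Omega_\gamma(m^k)$ injections. Therefore $t^*(m,\gamma)=\Omega_\gamma(m^{(h-3)/2})$. □

## 7 Conclusions

We determined how close to consistency a Condorcet rule can come. The least degree is $\lceil2^{m-1}/m\rceil$, the least order is $\binom m2+1$, and one adaptive knockout attains both. We also showed that rules of subexponential degree can be forced to miss the Condorcet winner almost always. So a hypothesis class defined by degree of consistency needs an exponential parameter to approximate a Condorcet designer, while quadratic order already suffices to elect every Condorcet winner.

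For supermajorities, we identified the margins that allow quasi-polynomial degree, but two gaps remain. For fixed small $\gamma$, the least degree lies between $m^{\Omega(1/\gamma)}$ and $m^{O(\log m/\gamma^2)}$, and we do not know whether it is polynomial. For $\gamma=m^{-a}$ with $0<a<1/2$, its logarithm lies between $1/\gamma$ and $1/\gamma^2$ up to polylogarithmic factors, and the correct exponent is open.

## References

Alon, N. 2002. Voting paradoxes and digraphs realizations. *Advances in Applied Mathematics* 29(1):126–135.

Baharad, E., and Nitzan, S. 2003. The Borda rule, Condorcet consistency and Condorcet stability. *Economic Theory* 22(3):685–688.

Björner, A.; Lovász, L.; and Yao, A. C. 1992. Linear decision trees: Volume estimates and topological bounds. In *STOC*, 170–177.

Brandt, F.; Dong, C.; and Peters, D. 2024. Condorcet-consistent choice among three candidates. arXiv:2411.19857.

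Charikar, M.; Ramakrishnan, P.; and Wang, K. 2025. Approximately dominating sets in elections. arXiv:2504.20372.

Finner, H. 1992. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20(4):1893–1901.

Freund, Y., and Schapire, R. E. 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29:79–103.

Gardner, R. J. 2002. The Brunn–Minkowski inequality. *Bulletin of the American Mathematical Society* 39(3):355–405.

Haghtalab, N. n.d. Learning generalized scoring rules. Manuscript, Carnegie Mellon University.

Koutecký, M.; Melissinos, N.; Vu, T. A.; and Sabater, L. 2026. Continuous computational social choice: A case study in bribery. arXiv:2608.25444.

Madiman, M., and Tetali, P. 2010. Information inequalities for joint distributions, with interpretations and applications. *IEEE Transactions on Information Theory* 56(6):2699–2713.

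Marshall, A. W.; Olkin, I.; and Arnold, B. C. 2011. *Inequalities: Theory of Majorization and Its Applications*. Second edition. Springer.

McGarvey, D. C. 1953. A theorem on the construction of voting paradoxes. *Econometrica* 21(4):608–610.

Slepian, D. 1962. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* 41(2):463–501.

Xia, L., and Conitzer, V. 2008. Generalized scoring rules and the frequency of coalitional manipulability. In *ACM Conference on Electronic Commerce*, 109–118.

Xia, L., and Conitzer, V. 2009. Finite local consistency characterizes generalized scoring rules. In *IJCAI*, 336–341.

Young, H. P., and Levenglick, A. 1978. A consistent extension of Condorcet's election principle. *SIAM Journal on Applied Mathematics* 35(2):285–300.
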